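# Flattening Butterflies: Sharp Thresholds for Sparse plus Low-Rank Approximation of Orthogonal Butterfly Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixelated Butterfly (Dao et al., 2021) replaces a product of $m=\Theta(\log n)$ residual butterfly factors $I+\lambda B$ by one sparse matrix plus a low-rank term. Its analysis covers steps $\lambda=O(1/m)$. It leaves open how much could be gained from a better mask, better weights, or the low-rank term.

We answer this question in worst-case spectral norm, for orthogonal factors and a fixed block size. Allow $D$ blocks per block row on average, where $m\le D\le n^{o(1)}$, and rank $n^{\gamma+o(1)}$, where $0\le\gamma<1$. As $n\to\infty$, there is a sharp threshold at
$$\lambda^*=\frac{2}{\pi}\,\mathrm{AGM}(\beta,1/\beta)\,\frac{\ln D}{m},\qquad\text{where } H_2\Big(\frac{1+\beta}{2}\Big)=\gamma .$$
Here AGM is the arithmetic–geometric mean and $H_2$ is the binary entropy. Below the threshold, one static mask approximates every such butterfly with error tending to $0$. Above it, an explicit butterfly has error tending to $1$, whatever the mask and however large the weights.

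In this regime the flat butterfly mask is not optimal: another mask of the same size tolerates steps larger by a factor $\Theta(\log\log n)$. We also find the sharp threshold for flat masks of growing order $o(m)$, and the error of the original flat mask up to a constant factor.

## 1 Introduction

Butterfly matrices are expressive and have few parameters [2], but their factors must be applied one after another. Dao et al. [1] remove this sequential structure. They write a butterfly in residual form, keep its first-order expansion in the step $\lambda$, and add a low-rank matrix. The resulting layer is called Pixelfly.

Their Theorem 4.3 bounds the error of the expansion in Frobenius norm. When the $m$ residual terms have spectral norm at most one, the same proof gives spectral error $O(\lambda^2m^2)$ for $\lambda m\le 1/2$. They suggest dynamic masks and more elaborate approximations as ways to do better.

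We determine how much better one can do. There are three obstacles. First, a lower bound must cover every mask and every choice of weights, including large sparse and low-rank parts that nearly cancel. Second, the natural constructions, Taylor truncation and entrywise sampling, do not come with optimal guarantees. Third, butterfly factors do not commute, so scalar approximation theory does not apply to them directly.

We show that one commuting example, a Kronecker power of a plane rotation, determines the threshold for all orthogonal butterflies. For this example the question reduces to an extremal problem for analytic functions on a disk, which we solve.

- **The best mask (Theorem 4.1).** For orthogonal factors, fixed block size, $m\le D\le n^{o(1)}$ and rank $n^{\gamma+o(1)}$ with $\gamma<1$, the best worst-case error jumps from $0$ to $1$ at $\lambda^*$. One static mask attains this threshold, and choosing the mask after seeing the target does not move it. With rank $n^{o(1)}$, the critical sparsity is $D=e^{(\pi/2+o(1))\lambda m}$. The guarantee from entrywise sampling [6] has $2$ in place of $\pi/2$.
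- **Higher-order flat masks (Theorem 4.2).** For the same butterflies and ranks, the support of the order-$k$ expansion has sharp threshold $k/(\beta m)$, provided $k\to\infty$ and $k=o(m)$.
- **The Pixelfly mask (Theorem 4.3).** With rank $r$, its worst-case error on orthogonal butterflies is $\Theta(\min\{1,\lambda^2mp\})$. Here $p=\min\{m,\ln\frac n{r+1}\}$ is assumed to exceed an absolute constant.

For factors that need not be orthogonal, we determine the largest admissible step up to a constant factor (Corollary 4.4). All results concern representation. We make no claim about training and report no experiments.

## 2 Problem Setting

**Residual butterflies.** Let $N=2^m$ and $n=Nb$. We divide $n\times n$ matrices into $b\times b$ blocks indexed by $x,x'\in\{0,1\}^m$. We write $d(x,x')$ for Hamming distance, $\|\cdot\|$ for the spectral norm, and $s_1\ge s_2\ge\cdots$ for singular values.

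A *block butterfly factor in direction $\ell$* is a real matrix whose $(x,x')$ block is zero unless $x$ and $x'$ agree outside coordinate $\ell$. A *residual butterfly with step $\lambda$* is a product
$$M=F_m\cdots F_1,\qquad F_\ell=I+\lambda B_\ell,\qquad \|B_\ell\|\le1,$$
where $B_\ell$ is a factor in direction $\ell$.

Let $\mathcal O_\lambda$ be the set of these products in which every $F_\ell$ is orthogonal. It grows with $\lambda$, and it contains
$$T_\lambda=\begin{pmatrix}\cos\lambda&\sin\lambda\\-\sin\lambda&\cos\lambda\end{pmatrix}^{\otimes m}\otimes I_b .$$

**Sparse + low-rank approximation.** A *mask* $\Omega$ is a set of block positions. Define
$$\mathrm{err}(M;\Omega,r)=\inf\{\|M-S-L\| : S\text{ is supported on }\Omega,\ \operatorname{rank}L\le r\}.$$
For orthogonal $M$, the choice $S=L=0$ already gives error $1$.

The *flat mask of order $k$* is $\Omega_k=\{(x,x'):d(x,x')\le k\}$. The Pixelfly mask with all strides is $\Omega_1$, which has $m+1$ blocks per block row.

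**Two constants.** For $\gamma\in[0,1)$, let $\beta\in(0,1]$ solve $H_2(\frac{1+\beta}2)=\gamma$. For $\alpha\in(0,1]$, put
$$\kappa(\alpha)=\int_0^\infty\frac{dy}{\sqrt{y^4+(\alpha^2+\alpha^{-2})y^2+1}}=\frac{\pi}{2\,\mathrm{AGM}(\alpha,1/\alpha)} .$$
The second equality is Gauss's formula. The integral shows that $\kappa(\alpha)$ is continuous and increasing. We abbreviate $\kappa=\kappa(\beta)$ and $\tau=\lambda m$.

## 3 Reweighted Flat Butterfly

### 3.1 Distance expansion

Write $F_\ell=\Delta_\ell+O_\ell$, where $\Delta_\ell$ is the block diagonal part. Let $Z_\ell$ be the diagonal matrix with entries $(-1)^{x_\ell}$. Then $Z_\ell F_\ell Z_\ell=\Delta_\ell-O_\ell$. Hence $\|O_\ell\|\le\lambda$ and $\|\Delta_\ell\|\le\|F_\ell\|$. Define
$$M(z)=(\Delta_m+zO_m)\cdots(\Delta_1+zO_1)=\sum_{j=0}^m z^jM_j .$$

Exactly one path through the factors joins block $x'$ to block $x$. So $M_j$ is the part of $M$ at Hamming distance $j$, and for $M\in\mathcal O_\lambda$,
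$$\|M_{xx'}\|\le\lambda^{d(x,x')}. \tag{1}$$

### 3.2 The construction

Our approximation has three steps.

1. **Reweighting.** Choose $\sigma$ slightly above $\tau$. Choose a polynomial $g(t)=\sum g_jt^j$ that approximates $e^{i\sigma t}$ on nearly all of $[-\beta,\beta]$ and has small $\sum|g_j|$. Put
$$c_j=\operatorname{Re}\frac{g_j\,j!}{(i\sigma)^j},\qquad A=\sum_jc_jM_j .$$
2. **Mask selection.** Include each block position at distance $j$ independently, with probability proportional to $|c_j|\lambda^j$ and capped at one. This step does not depend on $M$.
3. **Fitting.** Let $S$ be the closest matrix to $A$ supported on the mask, which is a convex problem. Let $L$ be the rank-$r$ truncated SVD of $M-A$.

The example $T_\lambda$ suggests where the constants come from. Its eigenvalues are $e^{i\tau t}$, where $t$ is an average of $m$ signs. The low-rank term can absorb the roughly $2^{\gamma m}$ eigenvalues with $|t|>\beta$. Approximating the others costs $\sum|g_j|\approx e^{\kappa\tau/2}$, and sparsity is the square of this quantity.

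## 4 Theoretical Analysis

We state the results here and prove them in the appendices. Except in Theorem 4.3, we work in the following regime:

> **(R)** The parameters $b\geq1$, $\gamma\in[0,1)$ and $\eta\in(0,1)$ are fixed, $m\to\infty$, and $\log_2(r+1)=(\gamma+o(1))m$.

The case $\gamma=0$ includes $r=0$ and all polylogarithmic ranks.

### 4.1 Expressiveness of Arbitrary Masks + Low-rank

**Theorem 4.1.** *Assume (R) and $m\le D\le2^{o(m)}$. Let $\lambda^*=\dfrac{\ln D}{\kappa m}$.*

1. *If $\lambda\le(1-\eta)\lambda^*$, then for large $m$ there is a mask $\Omega$ with at most $DN$ blocks such that $\mathrm{err}(M;\Omega,r)\le D^{-c}$ for every $M\in\mathcal O_\lambda$. Here $c=c(\gamma,\eta)>0$.*
2. *If $\lambda\ge(1+\eta)\lambda^*$, then $M=T_{(1+\eta)\lambda^*}$ belongs to $\mathcal O_\lambda$ and satisfies*
$$\min_{|\Omega|\le DN}\mathrm{err}(M;\Omega,r)=1-o(1).$$

Some values of the constants, rounded to two decimals, are as follows.

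| Rank | $n^{o(1)}$ | $n^{1/2}$ | $n^{3/4}$ | $n^{0.9}$ |
|---|---|---|---|---|
| $\beta$ | 1 | 0.78 | 0.57 | 0.37 |
| $\kappa$ | 1.57 | 1.55 | 1.46 | 1.25 |

For example, a term of rank $\sqrt n$ has order $n^{3/2}$ parameters, but it raises the threshold by only about 1.5%.

### 4.2 Expressiveness of Higher-Order Flat Butterfly + Low-rank

**Theorem 4.2.** *Assume (R), $k\to\infty$ and $k=o(m)$.*

1. *If $\lambda\le(1-\eta)\frac{k}{\beta m}$, then for large $m$ every $M\in\mathcal O_\lambda$ satisfies $\mathrm{err}(M;\Omega_k,r)\le e^{-ck}$. Here $c=c(\gamma,\eta)>0$.*
2. *If $\lambda\ge(1+\eta)\frac{k}{\beta m}$, then some $M\in\mathcal O_\lambda$ satisfies $\mathrm{err}(M;\Omega_k,r)=1-o(1)$.*

Raising the order is therefore an expensive way to tolerate larger steps. At $\lambda=\frac{\ln m}{2\kappa m}$, a flat mask needs order $\Theta(\log m)$, and so $m^{\Theta(\log m)}$ blocks per block row. The mask of Theorem 4.1 needs only $m$.

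### 4.3 Expressiveness of Flat Block Butterfly + Low-rank

**Theorem 4.3.** *There is an absolute constant $p_0$ such that the following holds for all $m,b,r$ and $\lambda>0$. If $p=\min\{m,\ln\frac n{r+1}\}\ge p_0$, then*
$$\tfrac1{192}\min\{1,\lambda^2mp\}\ \le\ \sup_{M\in\mathcal O_\lambda}\mathrm{err}(M;\Omega_1,r)\ \le\ 15\min\{1,\lambda^2mp\}.$$

Under (R) we have $p=\Theta(m)$, so this error vanishes exactly when $\lambda=o(1/m)$. The scaling in [1] is thus optimal for their mask, even with the best weights and low-rank term. It is not optimal for their budget, since Theorem 4.1 with $D=m+1$ reaches $\lambda=\Theta(\log m/m)$.

When the rank is a small constant fraction of $n$, the same flat mask tolerates $\lambda=o(1/\sqrt m)$.

### 4.4 Factors That Are Not Orthogonal

**Corollary 4.4.** *Assume (R) and $m\le D\le 2^{o(m)}$. If $\lambda\le(1-\eta)\frac{\ln D}{4m}$, one mask with at most $DN$ blocks approximates every residual butterfly of step $\lambda$ with error $O(D^{-\eta/2})$. If $\lambda\ge(1+\eta)\frac{\ln D}{\kappa m}$, some such butterfly has error $1-o(1)$ for every mask of this size, even with a rank-$r$ term.*

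## 5 Related Work

**Butterfly matrices.** The closest earlier result is [1, Theorem 4.3]. Theorem 4.4 there bounds the rank of a flat butterfly, but does not bound its approximation error from below. We know of no earlier lower bound for the approximation problem studied here. Orthogonal and unitary butterflies are used in recurrent networks [3] and in fine-tuning [4].

**Matrix sparsification.** Entrywise sampling goes back to Achlioptas and McSherry [5]. Braverman et al. [6, Theorem 2.2] obtain relative spectral error $\epsilon$ with $O(\epsilon^{-2}\,\mathrm{ns}\cdot\log n)$ entries per row. Here $\mathrm{ns}$ is the largest squared ratio of $\ell_1$ to $\ell_2$ norm over rows and columns. For $T_\lambda$ with $\lambda\to0$ it equals $e^{(2+o(1))\tau}$. Their nearly matching lower bound concerns other matrices.

Masks chosen independently of the target are studied in [7]. Our mask selection step, Lemma B.5, is the standard Rademacher argument from trace-norm matrix completion [8], and we claim no novelty for it.

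**Polynomial approximation.** Averaging over biased product measures is a form of Minsky–Papert symmetrization [9]. Passing from small Fourier $\ell_1$ norm to sparsity by sampling appears in [10], and trade-offs between degree and weight are studied in [11].

The polynomial in Lemma B.2(a) is the classical truncated Jacobi–Anger expansion; see [12] for recent explicit bounds. Conformal changes of variable are also a classical tool in approximation; see [13]. Lemma B.1 follows the iterated trace method of Ahlswede and Winter [14], and [15] gives related bounds for random matrix products.

Our contribution is the pair of matching thresholds. They rest on a transfer from scalar approximation to noncommuting products, and on a lower bound that permits arbitrary supports, weights and low-rank corrections.

**Matrix rigidity.** Hadamard, Fourier and Kronecker product matrices have unexpectedly good exact sparse + low-rank decompositions [16, 17, 18]. This shows that cancellation between the two parts cannot be ignored. In those results the rank exponent tends to one as the sparsity exponent tends to zero, so they lie outside the regime of Theorem 4.1.

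## 6 Conclusion

For orthogonal butterflies with fixed block size, we have found the asymptotically largest step that sparse + low-rank matrices can reproduce in spectral norm. The result covers sparsity from $m$ to $n^{o(1)}$ blocks per row and every rank exponent below one. A static mask attains the threshold, and the flat butterfly mask falls short by a factor of order $\log\log n$ at its own budget. The exact constant for non-orthogonal factors remains open, as does the exact trade-off for steps of constant size.

## References

1. T. Dao, B. Chen, K. Liang, J. Yang, Z. Song, A. Rudra, C. Ré. Pixelated Butterfly: Simple and efficient sparse training for neural network models. arXiv:2112.00029.
2. T. Dao et al. Kaleidoscope: An efficient, learnable representation for all structured linear maps. ICLR 2020.
3. L. Jing et al. Tunable efficient unitary neural networks (EUNN) and their application to RNNs. ICML 2017.
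4. W. Liu et al. Parameter-efficient orthogonal finetuning via butterfly factorization. ICLR 2024.
5. D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. J. ACM, 2007.
6. V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. arXiv:2011.01777.
7. R. Bhattacharjee et al. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826.
8. N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT 2005.
9. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
10. J. Bruck, R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. SIAM J. Comput., 1992.
11. X. Huang, E. Viola. Approximate degree, weight, and indistinguishability. ACM Trans. Comput. Theory, 2022.
12. M. Pocrnic, D. Motlagh. Improved constant factors for qubitized Hamiltonian simulation. arXiv:2608.02734.
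13. N. Hale, L. N. Trefethen. New quadrature formulas from conformal maps. SIAM J. Numer. Anal., 2008.
14. R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. IEEE Trans. Inf. Theory, 2002.
15. D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. Found. Comput. Math., 2022.
16. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.
17. Z. Dvir, A. Liu. Fourier and circulant matrices are not rigid. arXiv:1902.07334.
18. B. Kivva. Improved upper bounds for the rigidity of Kronecker products. arXiv:2103.05631.
19. H. Araki. On an inequality of Lieb and Thirring. Lett. Math. Phys., 1990.
20. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
21. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016.
22. Z. Nehari. *Conformal Mapping*. McGraw-Hill, 1952.

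## A Standard Tools

Besides elementary complex analysis and Hoeffding's inequality, we use four known results.

**(T1) Araki–Lieb–Thirring inequality [19].** For positive semidefinite $A,B$ and $s\ge1$,
$$\operatorname{tr}(BAB)^s\le\operatorname{tr}(B^sA^sB^s).$$

**(T2) Symmetrization and contraction [20, Chapters 4 and 6].** Let $\xi_e$ be independent Bernoulli variables with means $p_e$, and let $\varepsilon_e$ be independent uniform signs. As $Z$ ranges over a bounded set of real arrays,
$$\mathbb E\sup_Z\sum_e(p_e-\xi_e)|Z_e|\le2\,\mathbb E\sup_Z\sum_e\varepsilon_e\xi_e|Z_e|\le2\,\mathbb E\sup_Z\sum_e\varepsilon_e\xi_eZ_e .$$

**(T3) Random signs [21, Theorem 3.1 and Corollary 3.2].** Suppose a fixed $N\times N$ zero-one matrix $(\xi_e)$ has at most $\Delta$ ones in each row and column. Then
$$\mathbb E\|(\varepsilon_e\xi_e)\|=O\big(\sqrt\Delta+\sqrt{\ln N}\big).$$

**(T4) The elliptic sine [22, Chapter VI].** For $0<\alpha<1$, let $\phi_\alpha(u)=\alpha\operatorname{sn}(u/\alpha)$, where sn has modulus $\alpha^2$ and quarter periods $\mathbf K,\mathbf K'$. Substitution in
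$$\mathbf K'=\int_0^\infty\frac{ds}{\sqrt{(1+s^2)(1+\alpha^4s^2)}}$$
gives $\alpha\mathbf K'=\kappa(\alpha)$. Put $u_0=4\alpha\mathbf K$. Then:

- $\phi_\alpha$ is analytic near the closed strip $|\operatorname{Im}u|\le\kappa(\alpha)/2$. It maps the open strip onto the open unit disk, and $\mathbb R$ onto $[-\alpha,\alpha]$.
- $\phi_\alpha(0)=0$, $\phi_\alpha'(0)=1$, and $|\phi_\alpha'|\le1$ on $\mathbb R$.
- Two points of the strip have the same image exactly when they are related by the group generated by $u\mapsto u+u_0$ and $u\mapsto u_0/2-u$.

The function $\alpha\sin(u/\alpha)$ has the last two properties on the whole plane, with $u_0=2\pi\alpha$.

## B Analysis of the Construction

Let $\|A\|_{(r)}$ be the mean of the $r+1$ largest singular values of $A$, and let $\|A\|_q$ be the Schatten norm. Then $\|\cdot\|_{(r)}$ is a norm (a normalized Ky Fan norm), and
$$s_{r+1}(A)\le\|A\|_{(r)}\le(r+1)^{-1/q}\|A\|_q .$$
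Working in this norm lets us integrate matrices first and extract a rank-$r$ correction at the end.

### B.1 Growth of the distance expansion

**Lemma B.1.** *For $M\in\mathcal O_\lambda$, $z\in\mathbb C$ and $q\ge2$,*
$$\|M(z)\|_{(r)}\le\Big(\frac n{r+1}\Big)^{1/q}e^{m\lambda^2|z|^2/2}\cosh(q\lambda\operatorname{Im}z)^{m/q}. \tag{2}$$
*Assume also (R) and $\lambda\to0$. Then for fixed $\beta'>\beta$ and $R>0$, uniformly in $M\in\mathcal O_\lambda$ and $|z|\le R$,*
$$\|M(z)\|_{(r)}\le\exp\big(\beta'\tau|\operatorname{Im}z|+o(\tau)\big). \tag{3}$$

*Proof.* Put $y=\operatorname{Im}z$ and $F_\ell(z)=\Delta_\ell+zO_\ell$. Both $\Delta_\ell+O_\ell$ and $\Delta_\ell-O_\ell$ are orthogonal. Hence $\Delta_\ell^\top\Delta_\ell+O_\ell^\top O_\ell=I$, and $H=i\Delta_\ell^\top O_\ell$ is Hermitian with $\|H\|\le\lambda$. It follows that
$$F_\ell(\pm z)^*F_\ell(\pm z)=I+(|z|^2-1)O_\ell^\top O_\ell\pm2yH\preceq(1+\lambda^2|z|^2)I\pm2yH\preceq e^{\lambda^2|z|^2}e^{\pm2yH}.$$

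Let $P=F_{\ell-1}(z)\cdots F_1(z)$. The matrices $P^*e^{\pm2yH}P$ and $e^{\pm yH}PP^*e^{\pm yH}$ have the same eigenvalues. So (T1) gives
$$\|F_\ell(\pm z)P\|_q^q\le e^{q\lambda^2|z|^2/2}\operatorname{tr}\big[(PP^*)^{q/2}e^{\pm qyH}\big].$$

The matrix $Z_\ell$ commutes with $P$ and conjugates $F_\ell(z)$ to $F_\ell(-z)$. The left side is therefore the same for both signs. Averaging the two bounds gives
$$\|F_\ell(z)P\|_q^q\le e^{q\lambda^2|z|^2/2}\cosh(q\lambda y)\,\|P\|_q^q .$$
Iterating from $\|I\|_q^q=n$ proves (2).

For (3), note that $m\lambda^2|z|^2=o(\tau)$. If $y=0$, let $q\to\infty$. Otherwise take $q=u/(\lambda|y|)$ for a constant $u>0$, so that $q\geq2$ for large $m$. The remaining two factors in (2) then have logarithm
$$\tau|y|\cdot\frac{(1-\gamma)\ln2+\ln\cosh u+o(1)}{u}.$$
If $\gamma>0$, take $u=\operatorname{artanh}\beta$. Then $\beta u-\ln\cosh u=(1-\gamma)\ln2$, so the fraction tends to $\beta$. If $\gamma=0$, a large $u$ makes its limit arbitrarily close to $1=\beta$. ∎

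### B.2 Scalar approximation

**Lemma B.2.** *Fix $\alpha,\delta\in(0,1)$. There are $c,C>0$ such that, for all large $\sigma$, some polynomial $g$ satisfies*
$$\deg g\le C\sigma,\qquad |g_j|\le e^{C\sigma},\qquad\max_{t\in[-\alpha,\alpha]}|g(t)-e^{i\sigma t}|\le e^{-c\sigma}. \tag{4}$$
*In addition, we may require either one of the following:*

*(a) $\deg g\le(1+\delta)\alpha\sigma$;*

*(b) $\sum_j|g_j|\le\exp\big((1+\delta)\kappa(\alpha)\sigma/2+o(\sigma)\big)$.*

*Proof.* Use $\phi(u)=\alpha\sin(u/\alpha)$ for (a), and $\phi=\phi_\alpha$ for (b). Expand
$$e^{i\sigma\phi(u)}=\sum_{\omega\in(2\pi/u_0)\mathbb Z}E_\omega e^{i\omega u}.$$
On $\mathbb R$, the function $\phi$ is real and periodic with $|\phi'|\le1$. So there is a fixed $v>0$ with $|\operatorname{Im}\phi(u)|\le(1+\delta/2)v$ for $|\operatorname{Im}u|\le v$. Shifting the contour in the formula for $E_\omega$ gives
$$|E_\omega|\le\min\big\{1,\ e^{((1+\delta/2)\sigma-|\omega|)v}\big\}.$$

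Let $G$ be the partial sum over $|\omega|\le(1+\delta)\sigma$. Its error on $\mathbb R$ is $O(e^{-\delta v\sigma/2})$, and
$$|G(u)|\le O(\sigma)\,e^{(1+\delta)\sigma|\operatorname{Im}u|}. \tag{5}$$
The truncation is symmetric in $\omega$, so $G$ inherits both symmetries of $\phi$. Hence $G=g\circ\phi$ for a function $g$ analytic on the image of $\phi$. The possible singularities at the critical values $\pm\alpha$ are removable, since $g$ is bounded near them.

In case (a), $g$ is a polynomial of degree at most $(1+\delta)\alpha\sigma$. The preimage of the unit disk lies in a fixed horizontal strip. So (5) and Cauchy's estimate give $|g_j|\le e^{O(\sigma)}$.

In case (b), (5) bounds $g$ on the unit disk by $K=O(\sigma)e^{(1+\delta)\kappa(\alpha)\sigma/2}$. Thus $|g_j|\le K$. Truncate its Taylor series at degree $C\sigma$. On $[-\alpha,\alpha]$ this changes $g$ by at most $K\alpha^{C\sigma}/(1-\alpha)$, which is below $e^{-\sigma}$ for a large constant $C$. The remaining coefficients have absolute sum at most $(C\sigma+1)K$. ∎

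### B.3 From scalars to noncommuting products

**Lemma B.3.** *Fix $0<a<\alpha<1$, let $\sigma\to\infty$, and let $g$ satisfy (4). Let $P(z)=\sum P_jz^j$ be a matrix polynomial, depending on $\sigma$. Suppose that for each fixed $R$,*
$$\|P(z)\|_{(r)}\le e^{a\sigma|\operatorname{Im}z|+o(\sigma)}\qquad\text{uniformly for }|z|\le R.$$
*Then*
$$\Big\|P(1)-\sum_j\frac{g_j\,j!}{(i\sigma)^j}P_j\Big\|_{(r)}\le e^{-c\sigma+o(\sigma)} .$$

*Proof.* For entire $f$, define
$$\Lambda f=f(1)-\sum_jg_j(i\sigma)^{-j}f^{(j)}(0).$$
We must bound $\Lambda P$. By (4), Cauchy's estimate and $j!\le j^j$, there is a constant $C_1$ with
$$\|\Lambda f\|_{(r)}\le e^{C_1\sigma}\max_{|w|\le1}\|f(w)\|_{(r)}. \tag{6}$$
Also, $\Lambda$ sends the function $w\mapsto e^{i\sigma tw}$ to $e^{i\sigma t}-g(t)$. We will approximate $P$ by a mixture of these exponentials with $|t|\le\alpha$.

*The mixture.* Put $\rho=(\alpha-a)/2$, $J=\lfloor\sigma\rfloor$ and $\nu=(a+\rho)\sigma$. For a constant $R\ge2$ chosen below, define
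$$V(u)=\Big(\frac{\sin\rho u}{\rho u}\Big)^J,\qquad\psi(u)=V(u)\frac{\sin\nu u}{\pi u},\qquad Q(w)=\int_{-R}^RP(x)\psi(w-x)\,dx .$$
The function $V$ is the characteristic function of a sum of $J$ independent uniform variables on $[-\rho,\rho]$. Moreover,
$$\frac{\sin\nu u}{\pi u}=\frac1{2\pi}\int_{-\nu}^\nu e^{ius}\,ds\qquad\text{and}\qquad\nu+\rho J\le\alpha\sigma.$$
Therefore $\psi(u)=\int e^{i\sigma tu}\,d\mu(t)$ for a positive measure $\mu$ on $[-\alpha,\alpha]$ of mass $\nu/\pi$. It follows that
$$\|\Lambda Q\|_{(r)}\le2R\,e^{o(\sigma)}\,\frac\nu\pi\,e^{-c\sigma}. \tag{7}$$

*Its distance from $P$.* Let $|w|\le1$. Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of the circle $|z|=R$, both oriented from $-R$ to $R$. Since $\psi$ is even and entire, $Q(w)=\int_{\Gamma_-}P(z)\psi(z-w)\,dz$.

Split $\sin\nu(z-w)$ into two exponentials, and move the term with $e^{i\nu(z-w)}$ to $\Gamma_+$. This crosses the pole at $z=w$, so
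$$Q(w)-P(w)=\sum_\pm\frac{\pm1}{2\pi i}\int_{\Gamma_\pm}P(z)\,V(z-w)\,e^{\pm i\nu(z-w)}\,\frac{dz}{z-w}.$$
With $y=|\operatorname{Im}z|$, the three factors in the integrand are bounded by
$$e^{a\sigma y+o(\sigma)},\qquad e^{\rho\sigma(y+1)}\big(\rho(R-1)\big)^{-J},\qquad e^{-\nu(y-1)} .$$
The dependence on $y$ cancels in their product. Thus
$$\|Q(w)-P(w)\|_{(r)}\le2e^{\alpha\sigma+o(\sigma)}\big(\rho(R-1)\big)^{-J}.$$
For a large enough constant $R$, this is at most $e^{-(C_1+c)\sigma}$. Apply (6) to $P-Q$ and add (7). ∎

**Proposition B.4.** *Assume (R), $\lambda\to0$ and $\tau\to\infty$, and fix $\delta\in(0,1)$. There is $c=c(\gamma,\delta)>0$ such that, for large $m$, there are real numbers $c_j$ with*
$$s_{r+1}\Big(M-\sum_jc_jM_j\Big)\le e^{-c\tau}\qquad\text{for all }M\in\mathcal O_\lambda.$$
*In addition, we may require either one of the following:*

*(a) $c_j=0$ for $j>(1+\delta)^2\beta\tau$;*

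*(b) $\sum_j|c_j|\lambda^j\binom mj\le\exp\big((1+\delta)^2\kappa\tau/2+o(\tau)\big)$.*

*Proof.* Take $\sigma=(1+\delta)\tau$ and $\beta/(1+\delta)<a<\alpha<\beta$. By (3) with $\beta'=a(1+\delta)$, Lemma B.3 applies to $M(z)$, uniformly in $M$.

Take $g$ from Lemma B.2, and put $c_j=\operatorname{Re}\big(g_jj!/(i\sigma)^j\big)$. The $M_j$ are real, so taking real parts does not increase the error. Part (a) follows from $\alpha<\beta$. Part (b) follows from $\lambda^j\binom mj\le\sigma^j/j!$ and $\kappa(\alpha)\le\kappa$. ∎

**Proof of Theorem 4.2(1).** Since $\mathcal O_\lambda$ grows with $\lambda$, we may take $\tau=(1-\eta)k/\beta$. Apply Proposition B.4(a) with $(1+\delta)^2(1-\eta)<1$. Then $S=\sum c_jM_j$ is supported on $\Omega_k$. Let $L$ be the rank-$r$ truncated SVD of $M-S$. ∎

### B.4 Mask selection

**Lemma B.5.** *Let $W$ be a nonnegative $N\times N$ matrix with all row and column sums at most one, and let $D\ge\log_2N$. There is a set $\Omega$ of at most $DN$ positions with the following property. Every real $A$ with $|A_e|\le W_e$ for all positions $e$ is within spectral distance $O(D^{-1/2})$ of a matrix supported on $\Omega$.*

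*Proof.* Include each position $e$ independently with probability $p_e=\min\{1,DW_e/4\}$, and let $\xi_e$ be its indicator. Then $\mathbb E|\Omega|\le DN/4$.

By duality, the distance in question is the maximum of $\sum A_eZ_e$ over matrices $Z$ that vanish on $\Omega$ and have nuclear norm at most one. Any position with $Z_e\ne0$ has $\xi_e=0$ and $W_e=4p_e/D$. So for every admissible $A$, the distance is at most
$$\Phi=\frac4D\sup_{\|Z\|_1\le1}\sum_e(p_e-\xi_e)|Z_e| .$$
By (T2), $\mathbb E\Phi\le\frac8D\,\mathbb E\|(\varepsilon_e\xi_e)\|$.

Each row or column count $X$ of $\Omega$ satisfies $\mathbb Ee^X\le e^{(e-1)D/4}$. Hence the expected largest count is at most $D+\ln(2N)$. Now (T3) gives $\mathbb E\Phi=O(D^{-1/2})$. By Markov's inequality, with probability at least $1/2$ we have both $|\Omega|\le DN$ and $\Phi\le4\,\mathbb E\Phi$. ∎

The lemma extends to block matrices whose $(x,x')$ block has norm at most $W_{xx'}$. Apply it, with the same $\Omega$, to each of the $b^2$ scalar matrices obtained by fixing a position inside the blocks. The error grows by a factor of at most $b$.

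**Proof of Theorem 4.1(1).** We may take $\tau=(1-\eta)\ln D/\kappa$. Choose $\delta$ with $(1+\delta)^2(1-\eta)<1$, and apply Proposition B.4(b). Its bound $K$ satisfies $K\le D^{1/2-c'}$ for a constant $c'>0$.

Put $W_{xx'}=|c_j|\lambda^j/K$, where $j=d(x,x')$. This matrix does not depend on $M$, and its row and column sums are at most one. By (1) and Lemma B.5, one mask approximates $A=\sum c_jM_j$ within $O(bK/\sqrt D)$ for every $M\in\mathcal O_\lambda$. Adding the rank-$r$ truncated SVD of $M-A$ leaves total error at most $e^{-c\tau}+O(bD^{-c'})$. ∎

**Proof of Corollary 4.4.** For a general residual butterfly, a block at distance $j$ has norm at most $(1+\lambda)^{m-j}\lambda^j$. These bounds have row and column sums $(1+2\lambda)^m\le e^{2\tau}$. Lemma B.5 gives error $O(be^{2\tau}/\sqrt D)=O(D^{-\eta/2})$. The second assertion is Theorem 4.1(2), which we prove next. ∎

## C Analysis of the Lower Bounds

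It suffices to treat $b=1$. Restricting to the first coordinate of every block turns $T_\lambda$ into its $b=1$ version, and does not increase the error, the rank or the support.

Throughout this appendix we assume (R), $\lambda\to0$ and $\tau\to\infty$, and we write $T=T_\lambda$.

### C.1 From an approximation to a polynomial

For a polynomial $h$ of degree at most $m$, define another polynomial
$$\widetilde h(t)=(\cos\lambda-it\sin\lambda)^m\;h\Big(\frac{t\cos\lambda-i\sin\lambda}{\cos\lambda-it\sin\lambda}\Big). \tag{8}$$

**Lemma C.1.** *Fix $0<\epsilon<1$ and $0<\alpha<\beta$, and put $\zeta=(1-\epsilon)/12$. Suppose $\|T-S-L\|\le\epsilon$, where $\operatorname{rank}L\le r$ and $S$ has at most $DN$ nonzero entries, with $1\le D\le2^{o(m)}$. Then for large $m$ there is a polynomial $h$ such that:*

1. *$\deg h$ is at most the largest Hamming distance in the support of $S$;*
2. *$|h|\le2\sqrt{D/\zeta}$ on the closed unit disk;*
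3. *$|h|\le2$ and $\operatorname{Re}\widetilde h\ge\zeta$ on $[-\alpha,\alpha]$.*

*Proof.* **Removing dense and large rows.** Put $D'=D/\zeta$. Discard every index whose row or column in $S$ has more than $D'$ nonzero entries. This discards at most $2\zeta N$ indices.

In the remaining principal submatrix, at most $rD'^2$ rows have Euclidean norm above $2$. Indeed, the support of each row meets the supports of at most $D'^2$ rows. If there were more large rows, we could greedily choose $r+1$ of them with disjoint supports. This would give $s_{r+1}(S)>2$, whereas
$$s_{r+1}(S)\le\|S+L\|\le1+\epsilon.$$
Discard these indices too. Since $\gamma<1$, we have $rD'^2=o(N)$, so at most $3\zeta N$ indices are discarded in total.

Let $P$ be the coordinate projection onto the remaining indices, and put $S'=PSP$ and $L'=PLP$. By Cauchy–Schwarz, each row of $S'$ has $\ell_1$ norm at most $K=2\sqrt{D'}$. Also $\|S'\|\le2D'$, so $\|L'\|\le4D'$. Thus $L'$ has nuclear norm at most $4rD'$.

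**Testing on eigenvectors.** For $y\in\{\pm1\}^m$, let
$$v_y(x)=N^{-1/2}\prod_\ell(iy_\ell)^{x_\ell},\qquad s(y)=\sum_\ell y_\ell.$$
The $v_y$ form an orthonormal eigenbasis of $T$, with eigenvalues $e^{i\lambda s(y)}$. Define
$$f(y)=v_y^*S'v_y=\frac1N\sum_{x,x'}S'_{xx'}\,i^{|x'|-|x|}\prod_{\ell:\,x_\ell\ne x'_\ell}y_\ell , \tag{9}$$
where $|x|$ is the Hamming weight. The coefficients in (9) have absolute sum at most $K$.

Call $y$ *bad* if $|v_y^*L'v_y|>\zeta$. By the nuclear norm bound, at most $4rD'/\zeta\le2^{(\gamma+o(1))m}$ points are bad.

Put $Q=I-P$. All entries of $v_y$ have equal modulus, so $\|Qv_y\|^2\le3\zeta$. Moreover,
$$v_y^*PTPv_y=e^{i\lambda s(y)}\big(1-2\|Qv_y\|^2\big)+v_y^*QTQv_y .$$
This is within $9\zeta$ of $e^{i\lambda s(y)}$. So every $y$ that is not bad satisfies
$$|f(y)-e^{i\lambda s(y)}|\le\epsilon+\zeta+9\zeta=1-2\zeta. \tag{10}$$

**Averaging.** Let $\mu_t$ be the law of $m$ independent signs of mean $t$, and define $h(t)=\mathbb E_{\mu_t}f$. By (9), this is a polynomial with properties 1 and 2. For a single sign $y_\ell$ of mean $t$,
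$$\mathbb E\,e^{-i\lambda y_\ell}=\cos\lambda-it\sin\lambda,\qquad\mathbb E\,y_\ell e^{-i\lambda y_\ell}=t\cos\lambda-i\sin\lambda .$$
Hence $\widetilde h(t)=\mathbb E_{\mu_t}\big[f(y)e^{-i\lambda s(y)}\big]$.

Choose $\gamma'$ with $\gamma<\gamma'<H_2(\frac{1+\alpha}2)$. For $|t|\le\alpha$, the variable $-\log_2\mu_t(y)$ is a sum of $m$ independent, uniformly bounded terms. Its mean is at least $mH_2(\frac{1+\alpha}2)$. By Hoeffding's inequality, $\mu_t(y)\le2^{-\gamma'm}$ outside an event of probability $e^{-\Omega(m)}$.

The bad points therefore have total probability $e^{-\Omega(m)}$, uniformly in $|t|\le\alpha$. Since $|f|\le K=2^{o(m)}$, they contribute $o(1)$ to both $h$ and $\widetilde h$. At the other points, (10) gives $|f|\le2-2\zeta$ and $\operatorname{Re}(fe^{-i\lambda s})\ge2\zeta$. This proves property 3. ∎

### C.2 Oscillation forces growth

**Lemma C.2.** *Fix $\alpha,\zeta>0$, and suppose $\operatorname{Re}\widetilde h\ge\zeta$ on $[-\alpha,\alpha]$ along a sequence $m\to\infty$. Then there is no constant $a\in(0,1)$ for which*
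$$|h(t)|\le\exp\big(a\tau|\operatorname{Im}t|+o(\tau)\big) \tag{11}$$
*holds uniformly on a fixed disk around $0$.*

*Proof.* Suppose (11) holds for $|t|\le2\rho$, where we may assume $\rho\le\alpha$. Consider the rectangle
$$|\operatorname{Re}t|\le\rho,\qquad-\rho/2\le\operatorname{Im}t\le0.$$
On it, the argument of $h$ in (8) is $t+O(\lambda)$, and
$$|\cos\lambda-it\sin\lambda|^m=\exp\big(\tau\operatorname{Im}t+O(\lambda\tau)\big).$$
Therefore, on this rectangle,
$$|\widetilde h(t)|\le\exp\big(-(1-a)\tau|\operatorname{Im}t|+o(\tau)\big).$$

Now consider
$$\mathcal I=\int_{-\rho}^\rho\widetilde h(t)\exp\big(-(1-a)\tau t^2/\rho\big)\,dt .$$
The hypothesis gives $\operatorname{Re}\mathcal I\geq c\tau^{-1/2}$ for a constant $c>0$.

Move the path to the other three sides of the rectangle. On the vertical sides, $\operatorname{Re}t^2\ge3\rho^2/4$, so the integrand has modulus at most $\exp(-\frac34(1-a)\rho\tau+o(\tau))$. On the bottom side, $\operatorname{Re}t^2\ge-\rho^2/4$, so it has modulus at most $\exp(-\frac14(1-a)\rho\tau+o(\tau))$. Thus $|\mathcal I|$ is exponentially small in $\tau$, a contradiction. ∎

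### C.3 The two thresholds

**Proof of Theorem 4.1(2).** Take $\lambda=(1+\eta)\lambda^*$, so that $\ln D=\kappa\tau/(1+\eta)$. If the assertion fails, then along a subsequence there are approximations with error at most a fixed $\epsilon<1$. By continuity of $\kappa(\cdot)$, we can choose $\alpha<\beta$ and $\delta>0$ with
$$a=\frac{(1+\delta)\,\kappa(\beta)}{(1+\eta)\,\kappa(\alpha)}<1 .$$

Take $h$ from Lemma C.1. By (T4), the function $h\circ\phi_\alpha$ is bounded by $2$ on $\mathbb R$, and by $K=O(\sqrt D)$ on the strip $|\operatorname{Im}u|\le\kappa(\alpha)/2$. The three-lines theorem, applied to each half of the strip, gives
$$|h(\phi_\alpha(u))|\le2K^{2|\operatorname{Im}u|/\kappa(\alpha)}\le O(1)\,D^{|\operatorname{Im}u|/\kappa(\alpha)} .$$

Near $0$, the map $\phi_\alpha$ has an analytic inverse that is real on the reals and has derivative one at $0$. So $|\operatorname{Im}\phi_\alpha^{-1}(t)|\le(1+\delta)|\operatorname{Im}t|$ on a fixed small disk. This gives (11), which contradicts Lemma C.2. ∎

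**Proof of Theorem 4.2(2).** We may take $\tau=(1+\eta)k/\beta$. Suppose again that along a subsequence $T_\lambda$ has approximations with error at most a fixed $\epsilon<1$. Choose $\alpha<\beta$ and $\delta>0$ with
$$a=\frac{(1+\delta)\beta}{(1+\eta)\alpha}<1.$$

Since $k=o(m)$, the mask $\Omega_k$ has $2^{o(m)}$ entries per row. Lemma C.1 therefore gives a polynomial $h$ of degree at most $k$.

The trigonometric polynomial $h(\alpha\sin(u/\alpha))$ has frequencies of absolute value at most $k/\alpha$, and is bounded by $2$ on $\mathbb R$. By the maximum principle, it is bounded by $2e^{k|\operatorname{Im}u|/\alpha}$ everywhere. Inverting $\alpha\sin(u/\alpha)$ near $0$ as above gives (11), which contradicts Lemma C.2. ∎

## D Analysis of the Pixelfly Mask

**Proof of Theorem 4.3.** We take $p_0\ge96$.

**Upper bound.** Put $\rho=1/(\lambda\sqrt{mp})$ and let $|z|=\rho$. If $p=\ln\frac n{r+1}$, apply (2) with $q=p$ and use $\ln\cosh u\le u^2/2$. If $p=m$, let $q\to\infty$ in (2). In both cases $\|M(z)\|_{(r)}\le e^2$.

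Cauchy's estimate gives $\|M_j\|_{(r)}\le e^2\rho^{-j}$. So if $\rho\ge2$, then
$$s_{r+1}(M-M_0-M_1)\le2e^2\rho^{-2}\le15\lambda^2mp,$$
and $M_0+M_1$ is supported on $\Omega_1$. If $\rho<2$, the choice $S=L=0$ suffices.

**Lower bound.** Put $\theta=\min\{\lambda,1/\sqrt{mp}\}$ and $T=T_\theta$. Let $X_\ell$ and $Y_\ell$ be the Pauli matrices
$$\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&-i\\i&0\end{pmatrix}$$
acting on coordinate $\ell$. Put $X=\sum X_\ell$ and $Y=\sum Y_\ell$, so that $T=e^{i\theta Y}$.

Let $U$ be the diagonal matrix with entries $i^{|x|}$, and define
$$\Pi(A)=\frac14\sum_{j=0}^3(-1)^jU^jAU^{-j}.$$
This map is a contraction in spectral norm. It keeps exactly the blocks with $|x|-|x'|\equiv2\pmod4$, so it annihilates every $S$ supported on $\Omega_1$. It multiplies rank by at most four. Successive conjugation by $U$ sends $Y$ to $-X$, $-Y$ and $X$, so
$$\Pi(T)=\tfrac12(\cos\theta Y-\cos\theta X).$$

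Put $a=\sqrt{mp}/4$, and let $\mathcal V$ be the spectral subspace of $X$ for the interval $[a,2a]$. Note that $2\sqrt m\le a\le m/4$. By Stirling's formula, each eigenvalue $s\equiv m\pmod2$ with $|s|\le m/2$ has multiplicity at least $c_1nm^{-1/2}e^{-s^2/m}$, for an absolute constant $c_1>0$. Since $r+1\le ne^{-p}$, a large enough $p_0$ ensures
$$\dim\mathcal V\ge c_2\,ne^{-p/4}>8(r+1),$$
where $c_2>0$ is also absolute.

The space $\mathcal V$ has an orthonormal basis of joint eigenvectors of the $X_\ell$. Each such vector $v$ satisfies $v^*Y^2v=m$. So at least half of the eigenvalues of the compression of $Y^2$ to $\mathcal V$ are at most $2m$. Their eigenvectors span a space of dimension greater than $4r$. For any $L$ of rank at most $r$, this space contains a unit vector $v$ with $\Pi(L)v=0$.

We have $\cos u\ge1-u^2/2$ for all real $u$, and $\cos u\le1-u^2/3$ for $|u|\le1$. Since $2a\theta\le1$, every $S$ supported on $\Omega_1$ satisfies
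$$\|T-S-L\|\ge v^*\Pi(T)v\ge\frac{\theta^2}2\Big(\frac{a^2}3-m\Big)=\frac{\theta^2m}2\Big(\frac p{48}-1\Big)\ge\frac{\theta^2mp}{192}.$$
Finally, $\theta^2mp=\min\{1,\lambda^2mp\}$. ∎
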